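\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\tb}[1]{\tilde{\mathbf{#1}}}

\begin{document}

\begin{center}
{\Large\bf State-Dependent Z-Interference Channel with Correlated States:
A Converse for Full Cancellation at Finite State Power}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Gaussian Z-interference channel (Z-IC) with powers $P_1,P_2$, cross gain $a\neq0$, and two correlated Gaussian states known noncausally to both transmitters. Sun, Duan, Liang and Shamai showed that both users reach their point-to-point capacities if the interfered receiver can decode the dirty paper codeword of the interferer. We determine how far this condition can be relaxed. If $P_2\ge 1+2\sqrt{1+P_1}$, then for every state covariance both capacities are reached if and only if their condition holds or $a^2\ge(1+P_1)^2(1+P_2)/(P_1P_2)$. In the second case a lattice scheme applies. For arbitrary powers, their condition is necessary and sufficient whenever $a^2\le(1+P_1)^2/P_1$. The converse holds for all codes. It yields examples in the very strong interference regime in which the capacity region strictly shrinks when the cross gain increases, or when an interference link is removed.
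\end{abstract}

\section{Introduction}

Two kinds of interference are known to cost nothing in a Gaussian channel. An additive state known to the transmitter is removed by dirty paper coding \cite{GP,Costa}, and a very strong interfering codeword is removed by decoding it \cite{Carleial}. The state-dependent interference channel (IC) contains both, and it is natural to ask when the two can be removed together.

Achievable regions for the Gaussian IC with a common state were given in \cite{Zhang}. Sufficient conditions for full cancellation were found in \cite{Duan} for one state with two scalings, and by Sun, Duan, Liang and Shamai \cite{Sun} for two correlated states. For the very strong Z-IC, the condition of \cite{Sun} requires the interfered receiver to decode the auxiliary codeword of the other user. It depends on the correlation, and it can fail when the cross gain is too large. Lattice versions of dirty paper coding \cite{ESZ} have been applied to multiple access channels \cite{Philosof}, two-hop networks \cite{Song}, and the IC with independent states \cite{Ghasemi}. The outer bound of \cite{Ghasemi} concerns unbounded state variances, and its derivation takes each input to depend on one state only.

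The only outer bound used in \cite{Sun} is the capacity region without states. It therefore remained undecided whether the effects of correlation and cross gain seen there belong to the channel or to the scheme. We are not aware of an earlier converse that decides this at finite state power when both encoders know both states.

Our results are as follows. Lattice alignment cancels all states once $|a|$ reaches an explicit threshold $a_*$. Our main result is a converse below this threshold: if $P_2\ge1+2\sqrt{1+P_1}$, then no code improves on the condition of \cite{Sun}, whatever the state powers and the correlation. For equal powers, this covers all signal-to-noise ratios of at least $3+2\sqrt3$ (about $8.1$ dB). For other powers, the characterization remains exact outside a window of values of $a^2$ whose endpoints have ratio $1+1/P_2$, and inside the window under an explicit covariance condition.

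The converse shows that an arbitrary code reaching both capacities must reproduce the auxiliary variables of dirty paper coding. It uses the method of Polyanskiy and Wu \cite{PW} to replace nearly Gaussian vectors by Gaussian ones. Its use of estimation properties of capacity-achieving codes is in the spirit of \cite{Bustin}.

\section{Channel Model}

The outputs of the Z-IC in one channel use are
\begin{equation}
Y_1=X_1+aX_2+S_1+N_1,\qquad Y_2=X_2+S_2+N_2,
\end{equation}
where $a\ne0$ and $N_1,N_2$ are independent standard Gaussian noises. The pair $(S_1,S_2)$ is zero-mean Gaussian and independent of the noises, with variances $Q_1,Q_2\ge0$ and correlation coefficient $\rho\in[-1,1]$. States and noises are i.i.d.\ in time. Boldface denotes vectors of length $n$, and logarithms are natural.

The messages $W_1,W_2$ are uniform and independent of each other and of the states and noises. Encoder $k$ maps $(W_k,\bb S_1,\bb S_2)$ to $\bb X_k$, subject to $\EE\|\bb X_k\|^2\le nP_k$ with $P_k>0$. Decoder $k$ estimates $W_k$ from $\bb Y_k$. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. It lies in the rectangle $[0,C_1]\times[0,C_2]$, where $C_k=\frac12\log(1+P_k)$. Without states, it equals this rectangle in the very strong regime $a^2\ge1+P_1$.

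We say that \emph{full cancellation is possible} if $(C_1,C_2)$ belongs to the capacity region. Otherwise, by compactness, the sum capacity is strictly less than $C_1+C_2$.

\section{Very Strong Interference Regime}

Variances and entropies of scalar variables refer to the \emph{Gaussian model}, in which $X_1\sim\mathcal N(0,P_1)$ and $X_2\sim\mathcal N(0,P_2)$ are independent of each other and of the states and noises. This is only notation and places no restriction on codes. Let
\[
\alpha=\frac{P_1}{1+P_1},\qquad \beta=\frac{P_2}{1+P_2},\qquad c=\alpha a .
\]
We use the two auxiliary variables of \cite{Sun} and one combination of them:
\[
U=X_1+\alpha(S_1-a\beta S_2),\qquad V=X_2+\beta S_2,\qquad
L=U+cV=X_1+\alpha(aX_2+S_1).
\]
With $E_1=(1-\alpha)X_1-\alpha N_1$ and $E_2=(1-\beta)X_2-\beta N_2$, we have
\begin{equation}\label{eq:E}
L=\alpha Y_1+E_1,\qquad V=\beta Y_2+E_2,\qquad \Var E_1=\alpha,\qquad \Var E_2=\beta .
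\end{equation}
Each $E_k$ is uncorrelated with $X_k+N_k$. Hence $E_1$ is independent of $(S_1,S_2,V,Y_1)$, and $E_2$ is independent of $(S_1,S_2,U,Y_2)$. Finally, define $a_*>0$ and $\sigma^2$ by
\[
a_*^2=\frac{(1+P_1)^2(1+P_2)}{P_1P_2},\qquad \sigma^2=c^2\beta=P_1\,\frac{a^2}{a_*^2}.
\]

\subsection{State-Dependent Z-IC}

By \cite[Corollary 1 and Theorem 2]{Sun}, full cancellation is possible if $I(V;Y_2)\le I(V;Y_1)$. This \emph{decoding condition} says that $\Var(V|Y_1)\le\beta$, or equivalently\footnote{In the arXiv version of \cite{Sun}, the expanded condition is printed with $(d+a\beta)^2$. Expanding $I(V;Y_2)\le I(V;Y_1)$ gives $(d-a\beta)^2$, which agrees with \eqref{D}.}
\begin{equation}\label{D}\tag{D}
\bigl(a(1+P_2)+\rho\sqrt{Q_1Q_2}\bigr)^2\ \ge\ (1+P_2+Q_2)(1+P_1+Q_1+a^2P_2).
\end{equation}
We first give a second sufficient condition. If the codewords $cV$ lie in the coarse lattice of user 1, then receiver 1 can remove them by a modulo operation without decoding them.

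\begin{proposition}\label{p:lattice}
If $a^2\ge a_*^2$, then full cancellation is possible for all $(Q_1,Q_2,\rho)$.
\end{proposition}
\begin{proof}
See Appendix \ref{a:lattice}.
\end{proof}

The next proposition is the core of the converse. It turns the existence of good codes into an inequality in the Gaussian model.

\begin{proposition}\label{p:key}
Suppose that full cancellation is possible and that \eqref{D} fails. Let $O=M(U,L)^{\mathsf T}+Z$, where $M$ is a real $2\times2$ matrix and $Z$ is an independent standard Gaussian pair. If $\Var(L|O,U)\ge\sigma^2$, then
\[
\Var(L|O)\ \ge\ \min\{P_1,\Var(U|O)\}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{a:key}.
\end{proof}

Informally, when \eqref{D} fails, the output of receiver 1 looks Gaussian. The receiver is then forced to recover $L$, which limits the number of values that $L$ can take for each message $W_1$. On the other hand, transmitter 1 chooses $U$ without knowing $W_2$, so $L=U+cV$ must take many values. The observation $O$ compares the two counts.

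We now choose $O$. Let $r$ be the absolute value of the correlation coefficient of $U$ and $L$, and put
\[
p=\frac{\sigma^2}{\Var(U|L)},\qquad q=\frac{\sigma^2}{\Var(L|U)} .
\]
By \eqref{eq:E}, $\Var(U|L)\ge c^2\Var(V|L,Y_1)=c^2\Var(V|Y_1)$. Conditioning further on the states gives $\Var(L|U)\ge c^2P_2$. Hence, when \eqref{D} fails,
\begin{equation}\label{eq:pq}
p<1,\qquad q\le\frac1{1+P_2},
\end{equation}
and we can define $\Phi=\bigl[r\sqrt{pq}-\sqrt{(1-p)(1-q)}\,\bigr]^+$.

\begin{theorem}\label{t:nec}
For all powers and all state covariances, if full cancellation is possible and \eqref{D} fails, then
\[
a^2\ \ge\ (1-\Phi^2)\,a_*^2\ >\ \frac{(1+P_1)^2}{P_1}.
\]
\end{theorem}
\begin{proof}
Let $\Pi_0=\Cov(U,L)^{-1}$, where $\Cov(U,L)$ is the $2\times2$ covariance matrix. For $s\in[p,1)$, put $\phi_s=[r\sqrt{pq}-\sqrt{(s-p)(1-q)}]^+$. Write $\Pi_0$ as below and define $\Pi$ with the same sign:
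\[
\sigma^2\Pi_0=\begin{pmatrix}p&\pm r\sqrt{pq}\\ \pm r\sqrt{pq}&q\end{pmatrix},\qquad
\sigma^2\Pi=\begin{pmatrix}s&\pm\phi_s\\ \pm\phi_s&1\end{pmatrix}.
\]
The matrix $\sigma^2(\Pi-\Pi_0)$ has diagonal $(s-p,1-q)$, and its off-diagonal entry has modulus at most $\sqrt{(s-p)(1-q)}$. It is thus positive semidefinite. Taking $M=(\Pi-\Pi_0)^{1/2}$ gives $\Cov(U,L|O)=\Pi^{-1}$, so that
\[
\Var(L|O,U)=\sigma^2,\qquad
\Var(L|O)=\frac{s\sigma^2}{s-\phi_s^2}<\frac{\sigma^2}{s-\phi_s^2}=\Var(U|O).
\]
Proposition \ref{p:key} now forces $\Var(L|O)\ge P_1$. Letting $s\uparrow1$ gives $\sigma^2\ge(1-\Phi^2)P_1$, which is the first inequality. The second follows from $\Phi^2\le pq<1/(1+P_2)$, by \eqref{eq:pq}.
\end{proof}

This necessary condition meets the two sufficient conditions in the following cases.

\begin{theorem}\label{t:main}
Assume that at least one of the following holds:
\begin{enumerate}
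\item[(i)] $P_2\ge1+2\sqrt{1+P_1}$;
\item[(ii)] $a^2\le(1+P_1)^2/P_1$;
\item[(iii)] $\Cov(U,L)-\sigma^2I$ is positive semidefinite.
\end{enumerate}
Then full cancellation is possible if and only if \eqref{D} holds or $a^2\ge a_*^2$.
\end{theorem}
\begin{proof}
Sufficiency follows from \cite{Sun} and Proposition \ref{p:lattice}. Suppose that \eqref{D} fails and $a^2<a_*^2$, so that $\sigma^2<P_1$. Under (ii), Theorem \ref{t:nec} excludes full cancellation. Under (iii), the matrix $I-\sigma^2\Pi_0$ is positive semidefinite. Hence $(1-p)(1-q)\ge r^2pq$ and $\Phi=0$, and Theorem \ref{t:nec} applies again.

It remains to show that (i) implies (iii) in this situation. Fix reals $x,y$, and let $u=x+y$ and $\nu=\Var(xU+yL)/\sigma^2$. We have
\[
xU+yL=u(\alpha Y_1+E_1)-xcV=uU+ycV .
\]
Conditioning the first form on $Y_1$ bounds its variance below by $\alpha u^2+\sigma^2x^2$. Conditioning the second form on the states bounds it below by $P_1u^2+c^2P_2y^2$. With $t=\sqrt{1+P_1}$ and $\sigma^2<P_1$, these bounds give
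\[
\nu\ge u^2/t^2+x^2,\qquad \nu\ge u^2+(1+P_2)y^2 .
\]
Add $t$ times the first inequality to the second, and use $P_2\ge1+2t$:
\[
(1+t)\nu\ \ge\ \bigl[(1+1/t)u^2+(1+t)y^2\bigr]+tx^2+(1+t)y^2 .
\]
The bracket is at least $(u-y)^2=x^2$. Thus $\nu\ge x^2+y^2$, which is (iii).
\end{proof}

\subsection{Impact of the Correlation and the Cross Gain}

Suppose that (i) holds, $Q_1Q_2>0$ and $0<a<a_*$. The right side of \eqref{D} exceeds $Q_1Q_2$, so \eqref{D} can hold only if the quantity squared on its left is positive. Theorem \ref{t:main} then says that full cancellation is possible exactly when
\[
\rho\ \ge\ \rho_*=\frac{\sqrt{(1+P_2+Q_2)(1+P_1+Q_1+a^2P_2)}-a(1+P_2)}{\sqrt{Q_1Q_2}} .
\]
The benefit of correlation observed in \cite{Sun} is therefore a property of the channel, provided that the sign is taken into account. For example, $P_1=1$, $P_2=4$, $a=2$ and $Q_1=Q_2=1/4$ give $\rho_*=\sqrt{1533}-40\approx-0.85$. Here independent states can be canceled, but $S_1=-S_2$ cannot.

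The first Z-IC example plotted in \cite{Sun} does not satisfy (i). It is settled completely by (ii) and (iii).

\begin{corollary}\label{c:ex}
Let $P_1=P_2=2$ and $Q_1=Q_2=1$. Then full cancellation is possible if and only if $a^2+6a\rho+\rho^2\ge16$ or $a^2\ge27/4$.
\end{corollary}
\begin{proof}
The two conditions are \eqref{D} and $a^2\ge a_*^2$, and (ii) covers $a^2\le9/2$. Suppose that $9/2<a^2<27/4$ and that \eqref{D} fails, so that $a\rho<2$. Put $m=22/9$, $w=8a^2/81\in(4/9,2/3)$ and $z=8a\rho/27\in(-1,0.6)$. Then
\[
\Cov(U,L)-\sigma^2I=\begin{pmatrix}m-2z-w&m-z\\ m-z&m+6w\end{pmatrix}.
\]
The determinant $w(5m-12z-6w)-z^2$ is decreasing in $z$ on this range. It therefore exceeds $\frac49(\frac{110}9-7.2-4)-0.36>0$. Since $m+6w>0$, (iii) holds.
\end{proof}

The scheme of \cite{Sun} can fail when the cross gain grows. Proposition \ref{p:lattice} repairs this for $|a|\ge a_*$. Below $a_*$, the failure can be shared by all codes.

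\begin{corollary}\label{c:gap}
Let $P_1=1$, $P_2=4$, $Q_2=20$ and $S_1=\frac54S_2$. The set of positive gains $a$ for which full cancellation is possible is exactly
\[
\bigl[\tfrac32,\tfrac{11}6\bigr]\ \cup\ \bigl[\sqrt5,\infty\bigr).
\]
\end{corollary}
\begin{proof}
Here (i) holds, $a_*^2=5$, and \eqref{D} reduces to $(2a-3)(6a-11)\le0$.
\end{proof}

In this example the capacity region at $a=2$ is strictly smaller than at $a=3/2$, although both gains are very strong.

\subsection{Comparison with the State-Dependent IC}

In the two-sided IC, the second output is $Y_2=bX_1+X_2+S_2+N_2$. Without states, setting $b=0$ never shrinks the capacity region. With states it can.

\begin{corollary}\label{c:link}
Let $P_1=P_2=2$, $Q_1=Q_2=1$, $\rho=0$ and $a^2=5$. For all sufficiently large $|b|$, the capacity region of the IC strictly contains that of the Z-IC.
\end{corollary}
\begin{proof}
By Corollary \ref{c:ex}, the Z-IC does not achieve $(C_1,C_2)$. For the IC we use the cooperative scheme of \cite{Sun}, with
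\[
U_b=X_1+\frac{\alpha(S_1-a\beta S_2)}{1-\alpha\beta ab},\qquad
V_b=X_2+\frac{\beta(S_2-b\alpha S_1)}{1-\alpha\beta ab}.
\]
By \cite[Proposition 1]{Sun}, the rate $R_1=\min\{I(U_b;V_bY_1),I(U_b;Y_2)\}-I(U_b;S_1S_2)$ is achievable together with the symmetric expression for $R_2$. We have $U_b+\alpha aV_b=\alpha Y_1+E_1$ and $V_b+\beta bU_b=\beta Y_2+E_2$. These rates therefore equal $(C_1,C_2)$ if $\Var(U_b|Y_2)\le\alpha$ and $\Var(V_b|Y_1)\le\beta$. Both inequalities hold for large $|b|$, because $\EE(U_b-Y_2/b)^2\to0$ and $\EE(V_b-Y_1/a)^2\to(1+P_1)/a^2=3/5<\beta$.
\end{proof}

\section{Conclusion}

For the Z-IC with $P_2\ge1+2\sqrt{1+P_1}$, decoding and lattice alignment account for every case of full cancellation, at every state covariance. For smaller $P_2$, the only parameters left undecided are those for which \eqref{D} fails and $(1-\Phi^2)a_*^2\le a^2<a_*^2$. Our converse shows that the loss in sum capacity is positive but does not evaluate it. It also does not extend as it stands to the two-sided IC, as Corollary \ref{c:link} shows.

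\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Proposition \ref{p:lattice}}\label{a:lattice}

We use the lattice dirty paper scheme of \cite{ESZ,EZ} on a chain of Rogers-good and Poltyrev-good lattices \cite{KP,Nam}. For any $v_1>v_2>v_3>v_4>0$, there are chains $\Lambda_1\subset\Lambda_2\subset\Lambda_3\subset\Lambda_4\subset\mathbb R^n$ such that, for each $j$ and as $n\to\infty$:
\begin{itemize}
\item $\operatorname{vol}(\Lambda_j)^{2/n}\to2\pi ev_j$, and the squared covering radius of $\Lambda_j$ is $n(v_j+o(1))$;
\item for $v<v_j$, an $\mathcal N(0,vI)$ vector leaves the Voronoi cell of $\Lambda_j$ with exponentially small probability.
\end{itemize}
Take $(v_1,v_2,v_3,v_4)=(\eta c^2P_2,\ \sigma^2/\eta,\ \eta P_1,\ \alpha/\eta)$ with $\eta<1$ close to $1$. This sequence is decreasing because $\sigma^2\ge P_1$.

\emph{Encoding.} The messages are cosets $\bb t_1\in\Lambda_4/\Lambda_3$ and $\bb t_2\in\Lambda_2/\Lambda_1$, whose rates tend to $C_k+\log\eta$. Let $\bb d_1,\bb d_2$ be independent dithers, uniform on the Voronoi cells of $\Lambda_3$ and $\Lambda_1$ respectively. Set
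\[
c\bb X_2=[\bb t_2-c\beta\bb S_2-\bb d_2]\bmod\Lambda_1,\qquad
\bb X_1=[\bb t_1-\alpha(\bb S_1-a\beta\bb S_2)+\bb d_2-\bb d_1]\bmod\Lambda_3 .
\]
For large $n$, every input satisfies the power constraint.

\emph{Decoding.} We have $c\bb V+\bb d_2\in\bb t_2+\Lambda_1\subset\Lambda_3$, and hence $\bb L+\bb d_1\in\bb t_1+\Lambda_3$. By \eqref{eq:E},
\[
\alpha\bb Y_1+\bb d_1\equiv\bb t_1-\bb E_1\pmod{\Lambda_3},\qquad
c\beta\bb Y_2+\bb d_2\equiv\bb t_2-c\bb E_2\pmod{\Lambda_1}.
\]
The receivers round these vectors to $\Lambda_4$ and $\Lambda_2$. The input $\bb X_1$ is uniform on the Voronoi cell of $\Lambda_3$. By the first property, its density is at most $e^{o(n)}$ times that of $\mathcal N(0,\eta P_1I)$. The density of $\bb E_1$ is thus at most $e^{o(n)}$ times that of a white Gaussian vector of variance at most $\alpha<v_4$. By the second property, the error probability at receiver 1 vanishes. The same argument applies to $c\bb E_2$, with $\sigma^2<v_2$. Finally, fix good values of the dithers and let $\eta\uparrow1$. \qed

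\section{Proof of Proposition \ref{p:key}}\label{a:key}

Fix a sequence of codes with $n\to\infty$, rates tending to $(C_1,C_2)$ and vanishing error probability. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(W_k|\bb Y_k)=o(n),\qquad k=1,2 .
\end{equation}
Write $(S_1,S_2)$ as a linear function of a standard Gaussian pair $G$. The independence statements after \eqref{eq:E} hold with $G$ in place of the states.

A \emph{linear variable} $A$ is a fixed linear combination of the components of $G$, the inputs, the noises, and auxiliary independent standard Gaussians denoted by $Z$. We write $\bb A$ for the same combination of the vectors produced by the code, and use the same notation for tuples. We write $\bb A\approx\bb A'$ if $\EE\|\bb A-\bb A'\|^2=o(n)$.

\subsection{Preliminaries}

\begin{lemma}\label{l:mom}
For $k=1,2$, we have $h(\bb X_k+\bb N_k|\bb G)=nh(X_k+N_k)+o(n)$. For all linear variables $A,A'$, we have $\EE\langle\bb A,\bb A'\rangle=n\EE[AA']+o(n)$.
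\end{lemma}
\begin{proof}
By \eqref{eq:fano} and the independence of $W_k$ from $(\bb G,W_{3-k})$,
\begin{align*}
nC_k-o(n)&\le I(W_k;\bb Y_k|\bb G,W_{3-k})=h(\bb X_k+\bb N_k|\bb G)-h(\bb N_k)\\
&\le\frac n2\log\Bigl(1+\frac{\EE\|\bb X_k\|^2-\EE\|\EE[\bb X_k|\bb G]\|^2}{n}\Bigr)\le nC_k .
\end{align*}
This proves the first claim. It also shows that $\EE\|\bb X_k\|^2=nP_k+o(n)$ and $\EE[\bb X_k|\bb G]\approx0$. The second claim follows, since $\bb X_1$ and $\bb X_2$ are independent given $\bb G$.
\end{proof}

A random element $F$ is a \emph{proxy} for a tuple $B$ if $\bb B\approx\hat{\bb B}$ for some function $\hat{\bb B}$ of $F$. The tuple $B$ may be empty. For such $F$, and for $A$ with $\Sigma=\Cov(A|B)$ nonsingular, define the entropy deficit
\[
\Delta(A|B;F)=nh(A|B)-h(\bb A|F).
\]
Let $\EE[A|B]=\Gamma B$. Expanding the Gaussian density and using Lemma \ref{l:mom} gives
\begin{equation}\label{eq:KL}
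\Delta(A|B;F)=\EE\,D\bigl(P_{\bb A-\Gamma\hat{\bb B}|F}\,\big\|\,\mathcal N(0,\Sigma)^{\otimes n}\bigr)+o(n)\ \ge\ -o(n).
\end{equation}
We write $A\in\cG(B;F)$ if $\Delta(A|B;F)=o(n)$, and $A\in\cG$ if this holds with $B$ and $F$ empty. By \eqref{eq:KL}, a lower bound on $h(\bb A|F)$ is enough to prove membership. We use three rules.

\begin{itemize}
\item[(R1)] Deficits obey the chain rule. Hence $(A,A')\in\cG(B;F)$ if and only if $A\in\cG(B;F)$ and $A'\in\cG(A,B;\bb A,F)$. Deficits are also unchanged by invertible linear maps of $A$. Membership is therefore preserved by appending fresh Gaussians and by taking nondegenerate linear images.

\item[(R2)] If $A\in\cG(B;F)$, then on an extended probability space $\bb A\approx\Gamma\hat{\bb B}+\bb\Xi$, where $\bb\Xi\sim\mathcal N(0,\Sigma)^{\otimes n}$ is independent of $F$. In particular, $\EE[\bb A|F]\approx\Gamma\bb B$. To see this, apply Talagrand's inequality \cite{Talagrand} given $F$. It bounds the squared quadratic Wasserstein distance to $\mathcal N(0,\Sigma)^{\otimes n}$ by $2\lambda_{\max}(\Sigma)$ times the divergence in \eqref{eq:KL}.

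\item[(R3)] Let $\bb A\approx\bb A'$ be any random vectors with dimension and second moments $O(n)$. For fresh $\bb Z$ and fixed $\epsilon>0$, we have $h(\bb A+\epsilon\bb Z|F)=h(\bb A'+\epsilon\bb Z|F)+o(n)$. Indeed, without conditioning, \cite[Corollary 4]{PW} bounds the difference by a constant depending on $\epsilon$ times
\[
\bigl(n+\EE\|\bb A\|^2+\EE\|\bb A'\|^2\bigr)^{1/2}\bigl(\EE\|\bb A-\bb A'\|^2\bigr)^{1/2}.
\]
Apply this given $F$ and use the Cauchy--Schwarz inequality.
\end{itemize}

An exact real vector can carry unlimited information, so we condition on slightly noisy versions of $U$, $V$ and $L$. Let $F$ be a proxy for a linear variable $\Theta$, with $e_n=\frac1n\EE\|\bb\Theta-\hat{\bb\Theta}\|^2$. Choose $\delta_n>0$ with $\delta_n\to0$ and $e_n/\delta_n^2\to0$. Let $\tb\Theta=\bb\Theta+\delta_n\bb Z$, where $\bb Z$ is used nowhere else. We call $\tb\Theta$ an \emph{$F$-copy} of $\Theta$. It satisfies $\tb\Theta\approx\bb\Theta$ and, for every $\Omega$ not involving this $\bb Z$,
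\begin{equation}\label{eq:copy}
I(\Omega;\tb\Theta|F)\le I(\bb\Theta;\tb\Theta|F)\le\frac n2\log(1+e_n/\delta_n^2)=o(n).
\end{equation}

\subsection{Three Lemmas}

The first lemma recovers a joint distribution from its two conditional distributions.

\begin{lemma}\label{l:glue}
Let $F$ be a proxy for $B$, let $\Cov(A,A'|B)$ be nonsingular, and let $h(\bb A,\bb A'|F)$ be finite. If $A\in\cG(A',B;\bb A',F)$ and $A'\in\cG(A,B;\bb A,F)$, then $(A,A')\in\cG(B;F)$.
\end{lemma}
\begin{proof}
Let $\pi=\mathcal N(0,\Cov(A,A'|B))^{\otimes n}$, with marginals $\pi_1,\pi_2$ on the two blocks. The largest canonical correlation $\kappa$ between the blocks is less than $1$ and does not depend on $n$. Nelson's hypercontractive inequality \cite{Nelson} states that $\EE_\pi[f_1f_2]\le\|f_1\|_{1+\kappa}\|f_2\|_{1+\kappa}$ for functions $f_i$ of block $i$.

We pass to its entropic form as in \cite{CC}. For a law $\mu$ with marginals $\mu_i$, take $f_i=(d\mu_i/d\pi_i)^{1/(1+\kappa)}$ in the inequality $\EE_\mu\log(f_1f_2)\le D(\mu\|\pi)+\log\EE_\pi[f_1f_2]$. This yields
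\[
D(\mu_1\|\pi_1)+D(\mu_2\|\pi_2)\le(1+\kappa)D(\mu\|\pi).
\]
Apply this given $F$, and use \eqref{eq:KL} and the chain rule, to obtain
\[
\Delta(A|A',B;\bb A',F)+\Delta(A'|A,B;\bb A,F)\ \ge\ (1-\kappa)\Delta(A,A'|B;F)-o(n).
\]
The left side is $o(n)$ by assumption.
\end{proof}

In our applications, $(A,A')=(G,Y_k)$ and $F$ consists of messages and copies. These carry finite mutual information, so the finiteness assumption holds.

The second lemma transfers the Gaussian property from one observation of a variable to another.

\begin{lemma}\label{l:comp}
Let $F$ be a proxy for $B$, let $\Theta$ be a linear variable with $\Var(\Theta|B)>0$, and let $\tb\Theta\approx\bb\Theta$. Suppose that $A\in\cG(B;F)$, and that each of $A$ and $O$ belongs to $\cG(\Theta,B;\tb\Theta,F)$. Then
\[
\Delta(O|B;F)\le\frac n2\log^+\frac{\Var(\Theta|A,B)}{\Var(\Theta|O,B)}+o(n).
\]
\end{lemma}
\begin{proof}
Let $g(\gamma)=I(\tb\Theta;\sqrt\gamma\,\tb\Theta+\bb Z|F)$. Let $K$ be either $A$ or $O$. In the Gaussian model, write $K=m\Theta+\Gamma B+\Xi$, with $\Xi\sim\mathcal N(0,\Sigma)$ independent of $(\Theta,B)$. Put $K_\epsilon=K+\epsilon Z$ with a fresh tuple $Z$, and $\gamma_K(\epsilon)=m^{\mathsf T}(\Sigma+\epsilon^2I)^{-1}m$.

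By (R2), $\bb K\approx m\tb\Theta+\Gamma\hat{\bb B}+\bb\Xi$, with $\bb\Xi$ Gaussian and independent of $(\tb\Theta,F)$. Apply (R3) given $F$ and given $(\tb\Theta,F)$, and reduce the resulting Gaussian channel to its sufficient statistic. For each $\epsilon>0$, this gives
\begin{equation}\label{eq:g}
I(\tb\Theta;\bb K_\epsilon|F)=g(\gamma_K(\epsilon))+o(n).
\end{equation}
For $K=A$, the hypotheses and (R1) show that the left side equals
\[
nI(\Theta;A_\epsilon|B)+o(n)=\frac n2\log\bigl(1+\gamma_A(\epsilon)\Var(\Theta|B)\bigr)+o(n).
\]
Given $0<\gamma<\min\{\gamma_A(0),\gamma_O(0)\}$, choose $\epsilon,\epsilon'>0$ with $\gamma_A(\epsilon)=\gamma_O(\epsilon')=\gamma$. Data processing and \eqref{eq:g} give
\[
I(\tb\Theta;\bb O|F)\ge I(\tb\Theta;\bb O_{\epsilon'}|F)=\frac n2\log\bigl(1+\gamma\Var(\Theta|B)\bigr)+o(n).
\]
Letting $\gamma$ increase to the minimum, we obtain
\[
I(\tb\Theta;\bb O|F)\ge n\min\{I(\Theta;A|B),I(\Theta;O|B)\}-o(n).
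\]
This bound is trivial if the minimum is zero. The lemma now follows from
$\Delta(O|B;F)=\Delta(O|\Theta,B;\tb\Theta,F)+nI(\Theta;O|B)-I(\tb\Theta;\bb O|F)$.
\end{proof}

The third lemma shows that a receiver whose output is Gaussian, jointly with a noisy version of its interference, must recover Costa's auxiliary variable. Let $(T_1,L_1,\alpha_1)=(aX_2+S_1,L,\alpha)$ and $(T_2,L_2,\alpha_2)=(S_2,V,\beta)$. Then $Y_k=X_k+T_k+N_k$ and $L_k=\alpha_kY_k+E_k$.

\begin{lemma}\label{l:rigid}
Suppose that $(Y_k,T_k+\tau Z)\in\cG$ for some $\tau>0$. Then $(\bb Y_k,W_k)$ is a proxy for $L_k$, and every $(\bb Y_k,W_k)$-copy $\tb L_k$ satisfies
\begin{equation}\label{eq:count}
I(\bb L_k;\tb L_k|W_k)\le\frac n2\log\frac{\Var L_k}{P_k}+o(n).
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $k$, except on $\alpha_k$, and let $v=\Var Y$. Let $F=W$ or, once the copy has been shown to exist, $F=(W,\tb L)$.

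By \eqref{eq:fano} and \eqref{eq:copy}, $I(\bb T+\tau\bb Z;F|\bb Y)=o(n)$. Hence $T+\tau Z\in\cG(Y;\bb Y,F)$, and (R2) gives $\EE[\bb T|\bb Y,F]\approx(1-\frac{1+P}{v})\bb Y$. Since $N=\frac{Y-T}{1+P}-E$, it follows that
\[
\EE[\bb N|\bb Y,F]\approx\bb Y/v-\EE[\bb E|\bb Y,F].
\]
The noise $\bb N$ is independent of $(\bb X+\bb T,F)$, so the left side is minus the score of $\bb Y$ given $F$. Also, $\EE\langle\bb Y,\bb E\rangle=o(n)$ by Lemma \ref{l:mom}. The conditional Fisher information is therefore
\begin{equation}\label{eq:J}
J(\bb Y|F)=n/v+\EE\bigl\|\EE[\bb E|\bb Y,F]\bigr\|^2+o(n).
\end{equation}

First take $F=W$. For $t>0$, let $\bb Y_t=\bb Y+\sqrt t\,\bb Z'$ with fresh $\bb Z'$. Then $Y_t\in\cG$ by (R1). Conditioning on $\bb G$ and the other message gives $I(W;\bb Y_t)\le\frac n2\log(1+\frac P{1+t})$. Moreover, $h(\bb Y|W)=nh(Y)-nC+o(n)$. De Bruijn's identity and the monotonicity of Fisher information under added noise \cite{Stam} now give
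\[
\frac t2J(\bb Y|W)\ge h(\bb Y_t|W)-h(\bb Y|W)\ge\frac n2\log\frac{(v+t)(1+P)(1+t)}{v(1+P+t)}-o(n).
\]
Divide by $nt/2$, let $n\to\infty$, and then let $t\downarrow0$. This gives $\liminf J(\bb Y|W)/n\ge1/v+\alpha_k$. Since $\EE\|\bb E\|^2=n\alpha_k+o(n)$, \eqref{eq:J} forces $\bb E\approx\EE[\bb E|\bb Y,W]$. As $\bb L=\alpha_k\bb Y+\bb E$, the first claim follows.

Next take $F=(W,\tb L)$. By \eqref{eq:J} and \eqref{eq:E},
\[
J(\bb Y|F)\le n(1/v+\alpha_k)+o(n)=n/\Var(Y|L)+o(n).
\]
Stam's inequality $h\ge\frac n2\log(2\pi en/J)$ \cite{Stam} and Jensen's inequality give $h(\bb Y|F)\ge nh(Y|L)-o(n)$. Thus
\[
I(\bb L;\tb L|W)\le I(\bb Y;\tb L|W)+I(\bb L;\tb L|\bb Y,W)\le nI(Y;L)-nC+o(n).
\]
This is \eqref{eq:count}, because $I(Y;L)=\frac12\log(\Var L/\alpha_k)$.
\end{proof}

\subsection{Completion of the Proof}

\emph{Step 1: the code of user 2.} By Lemma \ref{l:mom}, $(G,Y_2)\in\cG$, and so $(Y_2,S_2+Z)\in\cG$ by (R1). Lemma \ref{l:rigid} provides a $(\bb Y_2,W_2)$-copy $\tb V$ of $V$.

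By \eqref{eq:fano} and \eqref{eq:copy}, $I(\bb G;\tb V|\bb Y_2)=o(n)$. By \eqref{eq:E}, $h(G|Y_2,V)=h(G|Y_2)$. Hence $G\in\cG(Y_2,V;\bb Y_2,\tb V)$. In the other direction, $h(\bb Y_2|\bb G,\tb V)\ge h(\bb N_2)=nh(Y_2|G,V)$. Lemma \ref{l:glue} gives
\begin{equation}\label{eq:s1}
(G,Y_2)\in\cG(V;\tb V).
\end{equation}

\emph{Step 2: the output of receiver 1.} Since \eqref{D} fails, $\Var(V|Y_1)>\beta$. Choose $\tau$ so large that $O'=(Y_1,T_1+\tau Z)$ satisfies $\Var(V|O')\ge\beta$. By Lemma \ref{l:mom},
\[
h(\bb O'|\bb G,\tb V)\ge h(\bb O'|\bb G,W_2,\tb V)=h(\bb X_1+\bb N_1|\bb G)+h(\tau\bb Z)=nh(O'|G,V)+o(n).
\]
Together with \eqref{eq:s1} and (R1), this gives
\begin{equation}\label{eq:s2}
(G,O')\in\cG(V;\tb V).
\end{equation}
Apply Lemma \ref{l:comp} to $O'$, with $\Theta=V$, $A=Y_2$, and $B,F$ empty. Since $\Var(V|Y_2)=\beta$, we get $O'\in\cG$. By Lemma \ref{l:rigid}, $(\bb Y_1,W_1)$ is a proxy for $L$, and there is a copy $\tb L$ satisfying \eqref{eq:count} with $k=1$.

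\emph{Step 3: the code of user 1.} As $U=L-cV$, the triple $(\bb Y_1,W_1,\tb V)$ is a proxy for $U$. Let $\tb U$ be a corresponding copy, and put $F_1=(\tb U,W_1)$.

By \eqref{eq:s2} and (R1), $G\in\cG(Y_1,V;\bb Y_1,\tb V)$. By \eqref{eq:fano} and \eqref{eq:copy}, $I(\bb G;F_1|\bb Y_1,\tb V)=o(n)$. By \eqref{eq:E}, $h(G|Y_1,U,V)=h(G|Y_1,V)$. Hence $G\in\cG(Y_1,U,V;\bb Y_1,F_1,\tb V)$. Also, for $k=1,2$,
\[
h(\bb Y_k|\bb G,F_1,\tb V)\ge h(\bb N_k)=nh(Y_k|G,U,V).
\]
The case $k=1$ and Lemma \ref{l:glue} give $G\in\cG(U,V;F_1,\tb V)$. The case $k=2$ and (R1) then give
\begin{equation}\label{eq:s3}
(G,Y_2)\in\cG(U,V;F_1,\tb V).
\end{equation}

We now remove $V$ from the conditioning. By \eqref{eq:s3} and \eqref{eq:E},
\[
h(\bb G|\bb Y_2,F_1)\ge h(\bb G|\bb Y_2,F_1,\tb V)=nh(G|Y_2,U,V)+o(n)=nh(G|Y_2,U)+o(n).
\]
Transmitter 1 does not know $W_2$, so $F_1$ is a function of $(\bb G,W_1)$ and of independent noise. Therefore
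\[
h(\bb Y_2|\bb G,F_1)=h(\bb X_2+\bb N_2|\bb G)=nh(Y_2|G,U)+o(n).
\]
By the last two displays and Lemma \ref{l:glue},
\begin{equation}\label{eq:s4}
(G,Y_2)\in\cG(U;F_1).
\end{equation}

\emph{Step 4: the test observation.} Let $O$ be as in the proposition. Its own noise gives $h(\bb O|F_1,\tb V)\ge nh(O|U,V)$, so $O\in\cG(U,V;F_1,\tb V)$. By hypothesis,
\[
\Var(V|O,U)=\Var(L|O,U)/c^2\ge\beta=\Var(V|Y_2,U).
\]
Apply Lemma \ref{l:comp} with $\Theta=V$, $B=U$, $F=F_1$ and $A=Y_2$. Its assumptions hold by \eqref{eq:s3} and \eqref{eq:s4}, and it gives $O\in\cG(U;\tb U,W_1)$.

Apply Lemma \ref{l:comp} again, with $\Theta=U$, $B$ empty, $F=W_1$ and $A=G$. Its assumptions hold by \eqref{eq:s4} and the independence of $\bb G$ and $W_1$. Since $\Var(U|G)=P_1$, it gives
\[
h(\bb O|W_1)\ge nh(O)-\frac n2\log^+\frac{P_1}{\Var(U|O)}-o(n).
\]
By \eqref{eq:KL}, $h(\bb O|\tb L,W_1)\le nh(O|L)+o(n)$. Combining these two bounds with data processing and \eqref{eq:count}, we obtain
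\begin{align*}
\frac n2\log\frac{\Var L}{P_1}+o(n)&\ge I(\bb L;\tb L|W_1)\ge I(\bb O;\tb L|W_1)\\
&\ge\frac n2\log\frac{\Var L}{\Var(L|O)}-\frac n2\log^+\frac{P_1}{\Var(U|O)}-o(n).
\end{align*}
Dividing by $n$ and letting $n\to\infty$ gives $\Var(L|O)\ge\min\{P_1,\Var(U|O)\}$. \qed

\end{document}
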